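# Runs, Modality and the Slowest Definition of White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The run method of Davies and Kovac accepts a regression function if the signs of its residuals contain no long run. It converges at the rate $\log\log n/\log n$. This paper asks whether another definition of white noise could do worse. We consider all criteria which forbid an increasing set of sign patterns, and its negative, in every window of length at most $n/\log^2n$, and whose one-sided false alarm probability stays away from zero and one. For smooth piecewise monotone functions, and i.i.d. errors with a regular positive density at their median zero, every such criterion recovers the modality. Where the derivative does not vanish, none is slower than runs. This holds for the rate, the constant and the asymptotic distribution of the bounds, which for runs is of Gumbel type. Runs also have the worst detection boundary for peaks of $n^\beta$ observations, $0<\beta<1$, among criteria whose window is at most half as wide as the peak. For Gaussian errors the same holds for increasing criteria based on the residuals themselves, the extreme case now being a threshold on single residuals.

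Section 1 poses the question. Section 2 treats fixed regression functions and Section 3 low power peaks. Section 4 concludes and Section 5 contains the proofs.

## 1 Introduction

### 1.1 Definitions of white noise

Davies and Kovac (1999, 2001) look for a function of low modality whose residuals resemble white noise. Their run method expresses the resemblance by forbidding long runs of equal signs, and they prove the rate $O(\log\log n/\log n)$ for it. Countless other patterns could have been forbidden. How slow can the resulting method be? Can it fail altogether?

Let the design points be $t_i=i/n$, $1\le i\le n$. A *criterion* consists of a length $w=w_n$ and a Borel set $\mathcal P=\mathcal P_n\subset\mathbb R^w$ which is increasing: if $r\in\mathcal P$ and $r'\ge r$ coordinatewise, then $r'\in\mathcal P$. A *window* is a set of $w$ consecutive design points. A sequence $r$ has an *upper alarm* in a window if its restriction to that window lies in $\mathcal P$. It has a *lower alarm* if $-r$ has an upper alarm. A function $g$ on $[0,1]$ is *adequate* for data $Y$ if the residuals $Y(t_i)-g(t_i)$ have no alarm of either kind.

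The *modality* of $g$ is the largest $k$ for which there are points $s_0<\dots<s_{k+1}$ such that the successive differences of the $g(s_j)$ are non-zero and alternate in sign. Constants have modality zero.

### 1.2 Test beds

We use the model
$$Y(t_i)=f(t_i)+\varepsilon_i \tag{1}$$
with i.i.d. errors. Throughout, $f$ is continuously differentiable, has local extremes at $0<\tau_1<\dots<\tau_k<1$, and is strictly monotone on each $[\tau_j,\tau_{j+1}]$, where $\tau_0=0$ and $\tau_{k+1}=1$. There are two cases.

- **(S)** Membership of $\mathcal P$ depends only on which coordinates are positive. The errors satisfy $\mathbf P(\varepsilon_i\le x)=\frac12+\gamma x+O(x^2)$ as $x\to0$, with $\gamma>0$. We put $a_n=2\gamma\log_2n$.
- **(G)** The increasing set $\mathcal P$ is arbitrary and the errors are $N(0,\sigma^2)$. We put $a_n=\sqrt{2\log n}/\sigma$.

The *run criterion* is $\mathcal P=(0,\infty)^w$ in case (S). In case (G) we give this name to $w=1$, $\mathcal P=(\sigma z_n,\infty)$, which forbids a run of length one above a threshold.

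Write
$$\lambda_n=-\log\mathbf P(\varepsilon_1,\dots,\varepsilon_n\text{ has no upper alarm}).$$
Lower alarms give the same value, so $f$ is adequate with probability at least $2e^{-\lambda_n}-1$. A sequence of criteria is *calibrated* if $\lambda_n$ is bounded away from $0$ and $\infty$.

### 1.3 Previous work

The run method goes back to Davies (1995). Dümbgen (1998) and Dümbgen and Johns (2004) invert more powerful tests and obtain much better rates, as do Davies, Kovac and Meise (2009) with multiresolution sums. These papers analyse particular criteria. We know of no earlier statement which covers all criteria, or which identifies the worst one.

Our tool is the theory of sharp thresholds (Kahn, Kalai and Linial, 1988; Talagrand, 1994; Friedgut and Kalai, 1996). The occurrence of a long run is a cyclic version of the tribes example of that theory. Once this is seen, the order of the rate follows from known inequalities, but the comparison with runs does not. The bound of Rossignol (2006) would put $\log n$ in place of $\log_2n$ in $a_n$, a loss of a factor $1.44$.

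Three inequalities are therefore proved in Section 5.

- Lemma 5.1 concerns nearly fair coins. Its constant is the one conjectured, in a related form, by Falik and Samorodnitsky (2007). It is only a tool here, and a proof is included because we have no published one to cite. Its main step is a relative of an inequality of Samorodnitsky (2012).
- Lemma 5.2 deals with peaks, where the coins are far from fair. It improves the classical inequality $\mu_{p^s}(A)\le\mu_p(A)^s$, $s\ge1$, for increasing events (Grimmett, 1999, Theorem 2.38). For cyclically invariant events on $N$ coordinates, $\mu_p(A)$ can be replaced by $\mu_p(A)/N$ on the scale of powers of $N$, as long as the event remains rare.
- Lemma 5.3 is a form, with the exact constant, of the Gaussian threshold theorem of Keller, Mossel and Sen (2012). Its proof follows the semigroup method of Cordero-Erausquin and Ledoux (2012).

## 2 The slowest criterion

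### 2.1 Bounds for regression functions

Every criterion can be inverted in the same way as the run test. For an interval $J$ and $t\in J$ put
$$l_n(t)=\sup\{c:\ Y-c\text{ has an upper alarm in a window contained in }J\cap[t,1]\},$$
$$u_n(t)=\inf\{c:\ Y-c\text{ has a lower alarm in a window contained in }J\cap[0,t)\}.$$
As $\mathcal P$ is increasing, every adequate function which is non-increasing on $J$ lies between $l_n$ and $u_n$ on $J$. For runs of signs these are the bounds (6) and (5) of Davies and Kovac (1999), restricted to $J$ and up to a shift by one design point. Non-decreasing functions are handled by reversing time.

### 2.2 Behaviour on fixed function test beds

**Theorem 2.1** *Consider the test bed (1) in case (S) or (G), where*

- *the criteria are calibrated and $w\le n/\log^2n$,*
- *$J$ is a closed subinterval of one of the intervals $(\tau_j,\tau_{j+1})$.*

*Then with probability tending to one every adequate function has modality at least $k$, and every adequate function of modality $k$ is monotone on $J$ in the same direction as $f$.*

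Thus the minimal modality equals $k$ with probability at least $2e^{-\lambda_n}-1-o(1)$, and the local extremes are located consistently. The next theorem measures the width of the bounds.

**Theorem 2.2** *Suppose in addition that $f'<0$ on $J$. Let $K$ be a non-degenerate closed interval in the interior of $J$ and put*
$$W_n=\sup_{t\in K}\max\{f(t)-l_n(t),\,u_n(t)-f(t)\},\qquad b_n=\log\frac{\max_K|f'|\;a_n\log a_n}{\lambda_n}.$$
*Then the following hold.*

*(a) For $t\in K$ and $z\in\mathbb R$*
$$\limsup_{n\to\infty}\mathbf P\Big(a_n\big(f(t)-l_n(t)\big)>\log\frac{a_n|f'(t)|}{\lambda_n}+z\Big)\le\exp(-e^z),$$
*and the same is true of $u_n(t)-f(t)$.*

*(b) $\mathbf P(a_nW_n>b_n+\eta)\to0$ for every $\eta>0$.*

*(c) For the run criterion the probabilities in (a) converge to $\exp(-e^z)$, and $a_nW_n-b_n\to0$ in probability. The bounds are attained: with probability tending to one, either $f$ is not adequate or there is an adequate $g$ of modality $k$ with $a_n\sup_K|g-f|\ge b_n-\eta$.*

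*(d) For the run criterion and $t\in K$, $a_n\big(l_n(t)+u_n(t)-2f(t)\big)$ converges to the standard logistic distribution.*

At equal $\lambda_n$, therefore, no criterion has asymptotically wider bounds than the run criterion. The worst uniform error is
$$\frac{b_n}{a_n}\sim\frac{\log\log n}{2\gamma\log_2n}\ \text{ in case (S)},\qquad \frac{b_n}{a_n}\sim\frac{\sigma\log\log n}{2\sqrt{2\log n}}\ \text{ in case (G)}.$$
By (c), the rate of Davies and Kovac cannot be improved for the set of adequate functions. By (d), the midpoint of the run bounds has the better pointwise rate $1/\log n$.

### 2.3 Examples and limitations

Subject to calibration and the bound on $w$, case (S) includes runs with a permitted number of interruptions, runs along arithmetic progressions, and sign tests on all intervals of length at most $w$. Case (G) includes moving sums, multiresolution sums over all such intervals, and combinations of control chart rules. The wavelet criterion of Davies and Kovac is not of this form and is not covered.

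Some bound on the window is needed. If $w=n$ and the criterion is the ordinary sign test, then the sample median is adequate whatever $f$ may be.

Some condition on the errors is also needed in case (G). For Laplace errors and a calibrated threshold on single residuals, a bounded shift multiplies each exceedance probability by a bounded factor. The zero function then remains adequate with probability bounded away from zero.

## 3 Low power peaks

We now add to $f$ a peak whose integral tends to zero. Fix $0<\beta<1$ and a point $t^*\in(0,1)$ which is not one of the $\tau_j$. Let $I_n$ consist of the first $\lfloor n^\beta\rfloor$ design points after $t^*$, and consider
$$Y(t_i)=f(t_i)+h_n1\{t_i\in I_n\}+\varepsilon_i. \tag{2}$$
In case (S) let $h_n=h>0$ and $\beta_0=-\log_2\mathbf P(\varepsilon_1>-h)$. In case (G) let $h_n=h\sigma\sqrt{2\log n}$ with $0<h<1$, and $\beta_0=(1-h)^2$.

**Theorem 3.1** *Consider the test bed (2) in case (S) or (G), with calibrated criteria satisfying $2w\le\lfloor n^\beta\rfloor$.*

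*(a) If $\beta>\beta_0$, then with probability tending to one every adequate function has modality at least $k+2$.*

*(b) If $\beta<\beta_0$ and the run criterion is used, then $f$, which has no peak at $t^*$, is adequate with probability at least $2e^{-\lambda_n}-1-o(1)$.*

So apart from the boundary case $\beta=\beta_0$, a peak of this kind which runs detect is detected by every calibrated criterion whose window fits into it twice. Nothing is claimed about narrower peaks. In particular the theorem does not diminish the ability of runs to find tall peaks of about $\log_2n$ observations.

## 4 Conclusion

Theorem 2.1 and the rate $\log\log n/\log n$ do not depend on the choice of runs. They follow from applying the same increasing rule, at a non-trivial level, in every short window. What is special about runs is that they make every one of the resulting bounds an asymptotic equality. For Gaussian residuals this role is taken by the threshold on single observations. We have not determined the slowest criterion on unquantized residuals for other error distributions.

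## 5 Proofs

### 5.1 Three threshold inequalities

Call a subset of $\{0,1\}^N$ or a Borel subset of $\mathbb R^N$ *cyclic* if it is increasing and invariant under cyclic shifts of the coordinates. Let $\mu_p$ be the product Bernoulli measure, $q=1-p$ and $\operatorname{logit}c=\log(c/(1-c))$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The letter $C$ denotes constants which do not depend on $n$, $N$ or the set in question.

**Lemma 5.1** *Put $\kappa_p=\max(p,q)\max\{q^{-2}\log(1/p),\,p^{-2}\log(1/q)\}$. Uniformly over cyclic $A\subset\{0,1\}^N$ with $0<\mu_p(A)<1$, and over $p$ in compact subsets of $(0,1)$,*
$$\frac d{dp}\operatorname{logit}\mu_p(A)\ge\big(1-O((\log N)^{-1/4})\big)\frac{\log N}{pq\,\kappa_p}.$$
*Here $pq\,\kappa_p=\frac12\log2+O(|p-\frac12|)$.*

**Lemma 5.2** *Fix $D>0$ and $\frac12<p_1<1$. Let $A_N\subset\{0,1\}^N$ be cyclic with $\mu_{1/2}(A_N)\ge N^{-D}$. Then*
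$$\liminf_{N\to\infty}\frac{\log\mu_{p_1}(A_N)}{\log N}\ge\min\{0,\ 1-(1+D)\log_2(1/p_1)\}.$$

**Lemma 5.3** *Let $A\subset\mathbb R^N$ be cyclic, $N\ge2$, and let $X$ be standard Gaussian with $0<\mathbf P(X\in A)<1$. Put $y(x)=\operatorname{logit}\mathbf P(X+(x,\dots,x)\in A)$. Then*
$$y'\ge\bar\Phi^{-1}(e^{-|y|}/N)\ge\big(1-O(\log\log N/\log N)\big)\sqrt{2(\log N+|y|)}.$$

We first deduce the theorems. The lemmas are proved in Sections 5.6 to 5.8.

### 5.2 Alarms in a block

We repeatedly use the inequality of Harris (1960): decreasing events of independent variables are positively correlated.

For $2w\le N\le n$ let $P_N(x)$ be the probability that $\varepsilon_1+x,\dots,\varepsilon_N+x$ has an upper alarm, and put $\Lambda_N=-\log(1-P_N)$. Let $P_N^\circ(x)$ be the probability of an upper alarm when these variables are arranged on a circle. The latter event is cyclic. We have
$$(1-w/N)P_N^\circ\le P_N\le P_N^\circ,\qquad(1-P_N)^2\le1-P_N^\circ. \tag{3}$$
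Indeed, a uniformly random cut of the circle leaves a given window intact with probability at least $1-w/N$. Of two opposite cuts at least one leaves any given window intact, and Harris' inequality gives the last bound.

Using disjoint blocks for one side, and overlapping blocks with Harris' inequality for the other, we also obtain
$$\lfloor n/N\rfloor\Lambda_N(0)\le\lambda_n\le\lceil n/(N-w)\rceil\Lambda_N(0). \tag{4}$$

**Lemma 5.4** *Under the assumptions of Theorem 2.1 put $N=\lfloor n/(\log n)^{7/4}\rfloor$ and $\rho_n=(\log a_n)/a_n$. Then uniformly for $0\le x\le\frac32\rho_n$*
$$\Lambda_N(x)\ge(1-o(1))\,\lambda_n\frac Nn\,e^{a_nx}. \tag{5}$$
*For the run criterion (5) is an asymptotic equality, uniformly for $-C\rho_n\le x\le\frac32\rho_n$ and any fixed $C$.*

*Proof.* Note that $w/N\to0$ and that the right side of (5) tends to zero. By (4), $\Lambda_N(0)\sim\lambda_nN/n$.

In case (S) the signs are coins with success probability $p(x)=\frac12+\gamma x+O(x^2)$. As $a_nx=O(\log\log n)$, Lemma 5.1 gives
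$$\operatorname{logit}P_N^\circ(x)\ge\operatorname{logit}P_N^\circ(0)+a_nx-o(1).$$
In case (G) the same follows from Lemma 5.3. With (3) this proves (5).

For runs of signs, consider the events that $w$ plus signs begin at position $j$ and are not preceded by a plus sign. Any two of them are disjoint or independent. Their probabilities sum to $s=p^w(1+(N-w)q)$. The first two moments of their number give $s/(1+s)\le P_N\le s$.

Applied to the whole sample, this shows that calibration forces $w=\log_2n+O(1)$. Hence $(2p(x))^w\sim e^{a_nx}$ and $\Lambda_N(x)\sim\Lambda_N(0)e^{a_nx}$.

In case (G) calibration forces $z_n=\sqrt{2\log n}\,(1+O(\log\log n/\log n))$. Then $\bar\Phi(z_n-x/\sigma)\sim\bar\Phi(z_n)e^{a_nx}$, which gives the same conclusion. □

### 5.3 Proof of Theorem 2.1

A fixed interval $I$ contains at least $n/(CN)$ disjoint blocks of $N$ design points. By (5), the probability that $\varepsilon+\rho_n$ has no upper alarm in $I$ is at most $\exp(-a_n/C)$. If it has one, every adequate $g$ has a *high point* in $I$, meaning a point where $g>f-\rho_n$. Otherwise the residuals would be at least $\varepsilon+\rho_n$ throughout $I$ and would have an alarm. In the same way $g$ has a *low point* in $I$, where $g<f+\rho_n$.

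We apply this to finitely many sufficiently short intervals. For $0\le j\le k+1$ let $s_j$ be a high point near $\tau_j$ if $f$ has a local maximum there, and a low point otherwise. The differences of the $g(s_j)$ alternate, so $g$ has modality at least $k$.

Suppose that $f$ decreases on $(\tau_j,\tau_{j+1})\supset J$. Take a low point $s'$ near a fixed point strictly between $\tau_j$ and $J$. Take a high point $s''$ near a fixed point strictly between $J$ and $\tau_{j+1}$. Then $g(s')<g(s_j)$ and $g(s'')>g(s_{j+1})$.

If $g(v)<g(v')$ for some $v<v'$ in $J$, insert between $s_j$ and $s_{j+1}$ a minimizer of $g$ on $\{s',v\}$ and a maximizer of $g$ on $\{v',s''\}$. This shows that the modality is at least $k+2$. The increasing case is symmetric. □

### 5.4 Proof of Theorem 2.2

It suffices to treat $l_n$, since $u_n$ arises by reversing time and changing signs. Put $\delta_n=3\rho_n/\min_J|f'|$. For $t\in K$ and $\frac34\rho_n\le x\le\frac32\rho_n$, let $E(t,x)$ be the event that $Y-f(t)+x$ has no upper alarm in a window contained in $[t,t+2\delta_n]$. For large $n$
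$$\{l_n(t)<f(t)-x\}\subset E(t,x). \tag{6}$$
We claim that, uniformly in $t$ and $x$,
$$-\log\mathbf P(E(t,x))\ge(1-o(1))\frac{\lambda_ne^{a_nx}}{a_n|f'(t)|}, \tag{7}$$
with asymptotic equality for the run criterion.

Fix $\eta>0$ and write $s=|f'(t)|$. For large $n$ and $0\le v\le3\delta_n$, the difference $f(t)-f(t+v)$ lies between $(1-\eta)sv$ and $(1+\eta)sv$. On the $j$th consecutive block of $N$ design points from $t$ onwards we have
$$Y-f(t)+x\ge\varepsilon+x_j,\qquad x_j=x-(1+\eta)sjN/n,$$
as long as $x_j\ge0$. By independence and (5), the left side of (7) is at least
$$(1-o(1))\lambda_n\frac Nn\sum_{j\ge1:\,x_j\ge0}e^{a_nx_j}\sim\frac{\lambda_ne^{a_nx}}{(1+\eta)sa_n},$$
because $a_nN/n\to0$ and $e^{a_nx}\to\infty$. This proves (7).

For the run criterion, cover the windows by blocks which start every $N-w$ design points. On block $j\ge0$
$$Y-f(t)+x\le\varepsilon+x-(1-\eta)sj(N-w)/n.$$
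Harris' inequality and Lemma 5.4 give the opposite bound, with $1-\eta$ in place of $1+\eta$.

*Proof of (a):* Use (6) and (7) with $a_nx=\log(a_n|f'(t)|/\lambda_n)+z$.

*Proof of (b):* Take a grid in $K$ of $O(a_n)$ points, including the endpoints, with mesh at most $\eta/(a_n\max_K|f'|)$. As $l_n$ is non-increasing, the supremum of $f-l_n$ over $K$ exceeds its maximum over the grid by at most $\eta/a_n$. Put $a_nx=b_n+\eta$. By (7) each grid point has
$$\mathbf P(E(t,x))\le a_n^{-(1-o(1))e^\eta},$$
and the sum of these probabilities tends to zero.

*Proof of (c):* Let $\Omega_n$ be the event that $\varepsilon-\rho_n$ has no upper alarm in the whole sample. Lemma 5.4 gives $\mathbf P(\Omega_n^c)=O(1/a_n)$. A window in $J\cap[t,1]$ which is not contained in $[t,t+2\delta_n]$ lies to the right of $t+\delta_n$. There $f-f(t)+x\le-\rho_n$. Hence
$$E(t,x)\cap\Omega_n\subset\{l_n(t)\le f(t)-x\}. \tag{8}$$
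Together with (6) and equality in (7), this gives the limit in (a).

Now put $a_nx=b_n-2\eta$. Choose a closed interval inside the interior of $K$ on which $|f'|\ge e^{-\eta}\max_K|f'|$. It contains at least $a_n/(C\log a_n)$ points spaced $3\delta_n$ apart. The corresponding events $E(t,x)$ are independent, and each has probability at least $a_n^{-(1+o(1))e^{-\eta}}$. So with probability tending to one at least one of them occurs. By (8) and (b), $a_nW_n-b_n\to0$ in probability.

Finally suppose that such an $E(t,x)$ occurs and that $f$ is adequate. Put
$$t'=t+w/n,\qquad c=f(t)-x+\|f'\|_\infty w/n.$$
For large $n$ there is $t''\in(t',t+\delta_n]$ with $f(t'')=c$. Let $g=c$ on $[t',t'']$ and $g=f$ elsewhere. Then $g$ has modality $k$. As $g\le f$, its residuals have no lower alarm.

An upper alarm would have to be in a window meeting $[t',t'']$. Such a window lies in $[t,t+2\delta_n]$, and $g\ge f(t)-x$ on it, so $E(t,x)$ excludes the alarm. Thus $g$ is adequate. Moreover $f(t')-g(t')\ge x-2\|f'\|_\infty w/n$, and $a_nw/n\to0$. Since $\eta$ is arbitrary, (c) follows.

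*Proof of (d):* The variables $l_n(t)$ and $u_n(t)$ are independent. By (c), $a_n(f(t)-l_n(t))$ and $a_n(u_n(t)-f(t))$ have the same centring and the same Gumbel limit. The difference of two independent copies of this limit is standard logistic. □

### 5.5 Proof of Theorem 3.1

*Proof of (a):* Put $N=\lfloor n^\beta\rfloor$. By (3) and (4), $P_N^\circ(0)\ge N^{-D}$ for any fixed $D>1/\beta-1$ and large $n$. We show that $P_N^\circ(h_n-3\eta)\to1$ for some $\eta>0$.

In case (S), $\beta>\beta_0$ allows us to choose $D$, $\eta$ and $p_1<p_2<1$ such that
$$(1+D)\log_2(1/p_1)<1,\qquad p_2\le\mathbf P(\varepsilon_1+h-3\eta>0).$$
By Lemma 5.2 the alarm on the circle has $\mu_{p_1}$-probability $N^{-o(1)}$. By Lemma 5.1 its logit grows by at least $(\log N)/C$ between $p_1$ and $p_2$. So its $\mu_{p_2}$-probability tends to one.

In case (G) take $\sigma=1$ and $y=\operatorname{logit}P_N^\circ$. By Lemma 5.3, $\sqrt{2(\log N-y)}$ decreases with speed at least $1-o(1)$ while $y<0$. Hence $y\ge0$ after a shift of at most
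$$(1+o(1))(\sqrt{1+D}-1)\sqrt{2\beta\log n},$$
and a further shift by one makes $y\to\infty$. As $D\downarrow1/\beta-1$, the factor $(\sqrt{1+D}-1)\sqrt\beta$ tends to $1-\sqrt\beta$, which is less than $h$.

By (3), $P_N(h_n-3\eta)\to1$ as well. So with probability tending to one every adequate $g$ has a point $s^*\in I_n$ with
$$g(s^*)>f(s^*)+3\eta>f(t^*)+2\eta.$$
High and low points exist as in Section 5.3 in fixed intervals away from $t^*$. Suppose that $f$ decreases on $(\tau_j,\tau_{j+1})\ni t^*$, and take a low point $s'$ slightly to the left of $t^*$. Then $g(s_j)>g(s')<g(s^*)>g(s_{j+1})$, so the modality is at least $k+2$. The increasing case is symmetric.

*Proof of (b):* The peak cannot create a lower alarm in $Y-f$. At most $n^\beta+w$ windows meet $I_n$. In each of them an upper alarm has probability at most $n^{-\beta_0+o(1)}$, by the values of $w$ and $z_n$ found in Lemma 5.4. □

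### 5.6 Proof of Lemma 5.1

In this section and the next, $\mathbf E$ denotes expectation under $\mu_p$. We write $u^{i,1}$ and $u^{i,0}$ for $u$ with the $i$th coordinate set to $1$ and $0$, and $\Delta_iu=u^{i,1}-u^{i,0}$. The operator $L$ multiplies the degree $j$ part of the orthogonal expansion by $j$, and
$$\mathcal E(u)=\mathbf E[uLu]=pq\sum_i\mathbf E(\Delta_iu)^2.$$
For increasing $A$, Russo's formula gives $d\mu_p(A)/dp=\mathcal E(1_A)/(pq)$. We use two standard facts (O'Donnell, 2014, Chapter 10), valid uniformly for $p$ in compact subsets of $(0,1)$:
$$\|u^{\le j}\|_2\le C^j\|u\|_{4/3},\qquad\operatorname{Ent}(u^2)\le C\mathcal E(u). \tag{9}$$
Here $u^{\le j}$ is the part of degree at most $j$, and $\operatorname{Ent}(v)=\mathbf E[v\log v]-\mathbf Ev\log\mathbf Ev$.

*Step 1: two elementary inequalities.* For $0<r<1$ and $z\ge0$ put
$$\Psi_r(z)=\max_{0\le s\le1}(2sz-rs^2),\qquad\text{so that}\quad r\Psi_r(z)=z^2-(z-r)_+^2.$$
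With $r'=1-r$ and $\delta=r-r'$ we have, for $a,b,z\ge0$,
$$\delta\{\Psi_r(a)-\Psi_{r'}(b)\}\le(a-b)^2,\qquad\delta\{r\Psi_r(z)-r'\Psi_{r'}(z)\}\ge\delta^2(2z-1)_+. \tag{10}$$
By symmetry suppose $\delta\ge0$. If $s$ is the maximizer for $\Psi_r(a)$, the first expression is at most $2\delta s(a-b)-\delta^2s^2\le(a-b)^2$. The second equals $\delta\int_{r'}^r2(z-s)_+\,ds$, and Jensen's inequality applies.

*Step 2.* We show that if $u>0$ and $\mathbf Eu^2\le e^{-M}$ with $M\ge1$, then
$$\mathcal E(u)+CM^{3/4}\,\mathbf Eu^2\ge\frac M{\kappa_p}\mathbf E(2u-1)_+. \tag{11}$$
Let $Q=u^2\mu_p/\mathbf Eu^2$ and $\pi_i=Q(x_i=1\mid x_1,\dots,x_{i-1})$. Let $d_i$ be the Kullback–Leibler divergence of Bernoulli$(\pi_i)$ from Bernoulli$(p)$. Put
$$c_i=q\pi_i+p(1-\pi_i),\qquad r_i=q\pi_i/c_i,\qquad\delta_i=r_i-r_i'=(\pi_i-p)/c_i.$$
Taylor's formula gives
$$\frac{d_i}{(\pi_i-p)^2}=\int_0^1\frac{1-s}{z_s(1-z_s)}\,ds,\qquad z_s=p+s(\pi_i-p).$$
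This is convex in $\pi_i$ and so is largest at $\pi_i=0$ or $1$. Together with Pinsker's inequality this yields
$$d_i/\kappa_p\le c_i\delta_i^2\le Cd_i.$$

Put $\chi_i=1\{\sum_{j<i}d_j<M\}$ and $\Sigma=\sum_i\chi_id_i$, so that $\Sigma\le M+C$. Let $\zeta=M^{-1/4}$ and $v=(u-\zeta)_+$. Neither $\chi_i$ nor $\pi_i$ depends on $x_i$. The first part of (10), applied on each edge, gives
$$\mathcal E(u)\ge\mathcal E(v)\ge\sum_i\mathbf E\big[\chi_i\delta_i\{qx_i\Psi_{r_i}(v)-p(1-x_i)\Psi_{r_i'}(v)\}\big].$$
Write $x_i=\pi_i+(x_i-\pi_i)$ and use the second part of (10). Then
$$\mathcal E(u)\ge\kappa_p^{-1}\mathbf E[\Sigma(2v-1)_+]+\mathbf E\,T(v), \tag{12}$$
where
$$T(z)=\sum_i\chi_i(x_i-\pi_i)\delta_i\{q\Psi_{r_i}(z)+p\Psi_{r_i'}(z)\}.$$

For fixed $z$ the derivative $T'(z)$ is a sum of $Q$-martingale differences. As $0\le d\Psi_r/dz\le2$, we get $\mathbf E_QT'(z)^2\le CM$. Also $T(0)=0$, and $z+\zeta\le u$ whenever $0\le z<v$. Hence
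$$\mathbf E|T(v)|\le\mathbf Eu^2\int_0^\infty\frac{\mathbf E_Q|T'(z)|}{(z+\zeta)^2}\,dz\le CM^{3/4}\,\mathbf Eu^2.$$
Since $(2v-1)_+\ge(2u-1)_+-8\zeta u^2$, replacing $v$ by $u$ in the main term of (12) costs at most $CM^{3/4}\mathbf Eu^2$.

It remains to replace $\Sigma$ by $M$. Let $\ell_i$ equal $\log(\pi_i/p)$ if $x_i=1$ and $\log((1-\pi_i)/q)$ otherwise. Then $Z=\sum_i\chi_i(\ell_i-d_i)$ is also a sum of $Q$-martingale differences. Their conditional variances are
$$\chi_i\pi_i(1-\pi_i)(\operatorname{logit}\pi_i-\operatorname{logit}p)^2\le C\chi_id_i,$$
so $\mathbf E_QZ^2\le CM$. If $\Sigma<M$, then all $\chi_i=1$ and $\Sigma+Z=\log(u^2/\mathbf Eu^2)$. Thus $\Sigma\ge M-\log4-|Z|$ on $\{u>\frac12\}$. As $(2u-1)_+\le u^2$, the replacement costs at most $C\sqrt M\,\mathbf Eu^2$. This proves (11).

*Step 3.* Let $g=\Delta_11_A$, which is an indicator function, and $I=\mathbf Eg>0$. By invariance and the orthogonal expansion,
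$$\frac{d\mu_p(A)}{dp}=NI,\qquad\mu_p(A)(1-\mu_p(A))=pqN\,\mathbf E[g(L+1)^{-1}g]. \tag{13}$$
If $NI>\log^2N$ there is nothing to prove. Otherwise put $M=\log N-3\log\log N$, let $\omega=CM^{3/4}$ be the coefficient in (11), and set
$$u=\frac M{\kappa_p}(L+\omega)^{-1}g>0.$$
For large $N$ we have $\mathbf Eu^2\le C\sqrt M\,I\le e^{-M}$. The left side of (11) equals $(M/\kappa_p)\mathbf E[gu]$, while $\mathbf E(2u-1)_+\ge2\mathbf E[gu]-I$. Hence $\mathbf E[gu]\le I$, that is,
$$\mathbf E[g(L+\omega)^{-1}g]\le\kappa_pI/M.$$

For a small constant $c>0$, (9) gives $\|g^{\le cM}\|_2^2\le C^{2cM}I^{3/2}\le N^{-1/4}I$. For degrees $j>cM$ we have $(j+1)^{-1}\le(1+\omega/(cM))(j+\omega)^{-1}$. Therefore
$$\mathbf E[g(L+1)^{-1}g]\le\big(1+O(M^{-1/4})\big)\kappa_pI/M,$$
and (13) completes the proof. □

### 5.7 Proof of Lemma 5.2

The bound of Lemma 5.1 is symmetric in $p$ and $q$ and is too weak here. Instead we attach to a configuration a random coordinate which marks where the event takes place. This label carries $\log N$ units of information, yet it is very stable under changes of single coordinates. We then apply subadditivity of entropy conditionally on the label.

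Write $m=\log N$, $\mu=\mu_p(A_N)$ and $\psi(p)=-(\log\mu)/m$. Passing to a subsequence, we may assume $\psi(p_1)\ge\epsilon$ for some $\epsilon>0$. Then $\epsilon\le\psi\le D$ on $[\frac12,p_1]$, and we must show that
$$\limsup\frac{1+\psi(p_1)}{\log(1/p_1)}\le\frac{1+D}{\log2}. \tag{14}$$
Fix a small $t_0>0$. The constants $C$ may depend on $t_0,\epsilon,D$ and $p_1$. For $t_0\le t\le2t_0$ put
$$U=e^{-tL}1_{A_N},\qquad S=\mathbf EU^2,\qquad\psi_t(p)=-\frac{\log S}m,\qquad R=\frac1S\sum_i\mathbf E\Delta_i(U^2).$$
The function $U$ is positive, increasing and cyclically invariant. Let $\ell$ and $s^2$ be the mean and variance of the degree, each degree being weighted by its share of $S$.

*Step 1: preliminaries.* We have $\mu^2\le S\le\mu$. Jensen's inequality and Russo's formula give $S\ge\mu\exp(-2tpq\,\mu'/\mu)$. So
$$\psi\le\psi_t\le2\psi,\qquad\psi_t-\psi\le t|\psi'|/2. \tag{15}$$
Next, $\partial_t\log S=-2\ell$ and $\partial_t\ell=-2s^2$. Hence $\ell\le Dm/(2t_0)$ at $t=t_0$, and $\int_{t_0}^{2t_0}s^2\,dt\le Cm$. We can therefore fix $t$, depending on $N$, such that $s\le m^{3/4}$ outside a set of $p$ of measure $O(m^{-1/2})$.

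The number $S$ is the probability that two configurations both lie in $A_N$, when their coordinate pairs are independent with law
$$\nu\otimes\nu+e^{-2t}pq\,(\delta_1-\delta_0)^{\otimes2},\qquad\nu=p\delta_1+q\delta_0.$$
Let $G_i=\Delta_iU\ge0$, and let $\mathbf E_i$ average over $x_i$. Differentiation gives
$$\partial_pS=\sum_i\mathbf E\big[2e^tG_i\mathbf E_iU+(q-p)G_i^2\big]\ge RS, \tag{16}$$
because $\Delta_i(U^2)=2G_i\mathbf E_iU+(q-p)G_i^2$.

*Step 2.* We claim that if $s\le m^{3/4}$ and $\psi_t-\psi\le\epsilon/2$, then
$$p\log(1/p)\,R\ge(1+2\psi-\psi_t)\,m-Cm^{7/8}. \tag{17}$$
We may assume $R\le Cm$. Let $Q=U^2\mu_p/S$. Jensen's inequality under $Q$ gives
$$\operatorname{Ent}(U^2)/S\ge\log(S/\mu^2)=(2\psi-\psi_t)m\ge\epsilon m/2. \tag{18}$$
By (9), $\ell=\mathcal E(U)/S\ge m/C$.

Put $v_j=G_j/U$ and $\Gamma=\sum_{j=1}^Nv_j^2$, so that $\mathbf E_Q\Gamma=\ell/(pq)$. We have $U(x)=\mathbf P(y\in A_N)$ for independent coins $y_j$ with success probabilities $r_j=e^{-t}x_j+(1-e^{-t})p$. These are bounded away from $0$ and $1$. Consequently $U^{i,1}\le CU^{i,0}$. Moreover
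$$v_j=e^{-t}\,\frac{\mathbf P(y_j=1\mid y\in A_N)-r_j}{r_j(1-r_j)}.$$
Pinsker's inequality and superadditivity of relative entropy with respect to a product measure give $\Gamma\le C\log(1/U)$. Since $Q(U\le e^{-z})\le e^{2Dm-2z}$, it follows that $\mathbf E_Q\Gamma^2\le Cm^2$.

For a vector-valued function $a$ define
$$\mathcal D(a)=\frac{pq}S\sum_i\mathbf E\big[U^{i,1}U^{i,0}|\Delta_ia|^2\big].$$
Put $\xi=LU/U-\ell$, so that $\mathbf E_Q\xi^2=s^2$. The ground state identity, which can be checked on each edge, reads
$$\mathcal E(Ua)/S=\mathbf E_Q[|a|^2(\ell+\xi)]+\mathcal D(a). \tag{19}$$
Take $a=v=(v_1,\dots,v_N)$. The left side is $\sum_j\mathcal E(G_j)/S=(\ell^2+s^2-\ell)/(pq)$. Hence
$$\mathcal D(v)\le s^2/(pq)+s(\mathbf E_Q\Gamma^2)^{1/2}\le Cm^{7/4}.$$

Adjoin the constant $v_0=m^{7/16}$ and normalize:
$$\theta_j=v_j/\sqrt{v_0^2+\Gamma},\qquad0\le j\le N.$$
Normalization is $1/v_0$-Lipschitz outside the ball of radius $v_0$. So $\mathcal D(\theta)\le Cm^{7/8}$.

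Apply (19) with $a=\theta_0$. The product rule for $\Delta_i$, the bound $U^{i,1}\le CU^{i,0}$ and the bound $\theta_0^2\Gamma\le v_0^2$ give
$$\ell\,\mathbf E_Q\theta_0^2\le\mathcal E(U\theta_0)/S+s\le C\big(\mathbf E_Q[\theta_0^2\Gamma]+\mathcal D(\theta)\big)+s\le Cm^{7/8}.$$
Thus $\mathbf E_Q\theta_0^2\le Cm^{-1/8}$.

Now draw $x$ from $Q$ and, given $x$, a label $V$ which equals $j$ with probability $\theta_j(x)^2$. Write $\mathsf H$ for Shannon entropy and $\mathsf I$ for mutual information. Given $V\ne0$ the label is uniform, by invariance. So $\mathsf H(V)\ge m-Cm^{7/8}$. On the other hand, two applications of Jensen's inequality give
$$\mathsf H(V\mid x)\le2\log\mathbf E_Q\sum_{j\ge0}\theta_j\le2\log\Big(1+\mathbf E_Q\sum_{j\ge1}v_j\Big)\le2\log(1+R).$$
Hence $\mathsf I(x;V)\ge m-Cm^{7/8}$.

Entropy is subadditive under product measures: $\operatorname{Ent}\le\sum_i\mathbf E\operatorname{Ent}_i$, where $\operatorname{Ent}_i$ acts on $x_i$ alone (Boucheron, Lugosi and Massart, 2013, Chapter 4). Apply this to each $U^2\theta_j^2$ and sum over $j$. With $x_{-i}$ denoting the other coordinates,
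$$\frac{\operatorname{Ent}(U^2)}S+\mathsf I(x;V)\le\frac1S\sum_i\mathbf E\operatorname{Ent}_i(U^2)+\sum_i\mathsf I(x_i;V\mid x_{-i}). \tag{20}$$
The functional $\operatorname{Ent}_i$ is convex and homogeneous, and $U^2=(U^{i,0})^2+x_i\Delta_i(U^2)$ with both terms non-negative. So $\operatorname{Ent}_i(U^2)\le p\log(1/p)\Delta_i(U^2)$.

For fixed $x_{-i}$, bounding relative entropy by $\chi^2$-divergence shows that the information between $x_i$ and $V$ is at most
$$\sum_j\frac{(\Delta_i(\theta_j^2))^2}{\max(\theta_j^{i,1},\theta_j^{i,0})^2}\le4|\Delta_i\theta|^2.$$
As $\mathbf E_iU^2\le CU^{i,1}U^{i,0}$, the last sum in (20) is at most $C\mathcal D(\theta)\le Cm^{7/8}$. Now (18) and (20) give (17).

*Step 3: integration.* Put $F(p)=(1+\psi_t(p))/\log(1/p)$. By (16),
$$p\log^2(1/p)\,F'(p)\le1+\psi_t-p\log(1/p)R/m.$$
Where (17) applies, the right side is at most $2(\psi_t-\psi)+o(1)$. Everywhere it is at most $1+2D$, which is at most $(2+4D)(\psi_t-\psi)/\epsilon$ where $\psi_t-\psi>\epsilon/2$. The remaining values of $p$ have measure $o(1)$.

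By (15), $\int(\psi_t-\psi)\,dp\le Dt_0$. So for $\frac12\le p_0<p_1$
$$F(p_1)\le F(p_0)+C_0t_0+o(1),$$
where $C_0$ does not depend on $t_0$.

Choose $p_0\le\frac12+\sqrt{t_0}$ with $|\psi'(p_0)|\le D/\sqrt{t_0}$. Then $\psi_t(p_0)\le D+D\sqrt{t_0}$ by (15). As $\psi\le\psi_t$, letting first $N\to\infty$ and then $t_0\to0$ proves (14). □

### 5.8 Proof of Lemma 5.3

Translates of $A$ along the diagonal are cyclic, so it suffices to consider $x=0$. Put $c=\mathbf P(X\in A)$. The section of $A$ in direction $i$ is a half-line with endpoint $e_i\in[-\infty,\infty]$, which is a function of the other coordinates. Define $z\ge0$ by $\varphi(z)=\mathbf E\varphi(e_i(X))$, which does not depend on $i$. Differentiating one coordinate at a time gives $c'=N\varphi(z)$.

Let $X'$ be a standard Gaussian vector such that the pairs $(X_i,X_i')$ are independent with correlation $\rho$. Let $\varphi_\rho$ be the density of one pair. Plackett's (1954) identity states that $\partial_\rho\mathbf P(X_1>a,X_1'>b)=\varphi_\rho(a,b)$. Applied one coordinate at a time, it gives
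$$c(1-c)=N\int_0^1\mathbf E\,\varphi_\rho\big(e_1(X),e_1(X')\big)\,d\rho.$$
For $0\le\rho<1$
$$\varphi_\rho(a,b)\le\frac1{2\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{a^2+b^2}{2(1+\rho)}\Big),$$
with equality if $a=b$. Nelson's (1973) inequality states that $\mathbf E[g(X)g(X')]\le\|g\|_{1+\rho}^2$. Apply it to $g=\exp(-e_1^2/(2+2\rho))$, for which $\|g\|_{1+\rho}^2=\exp(-z^2/(1+\rho))$. The integrand above is then at most $\varphi_\rho(z,z)$, and so
$$c(1-c)\le N\Phi(z)\bar\Phi(z).$$

Hence $z\le z^*=\bar\Phi^{-1}(c(1-c)/N)$, and
$$c'\ge N\varphi(z^*)\ge Nz^*\bar\Phi(z^*)=z^*c(1-c).$$
As $c(1-c)\le e^{-|y|}$, this is the first inequality of the lemma. The second is the usual expansion of the normal quantile. □

## References

[1] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[2] D. Cordero-Erausquin and M. Ledoux. Hypercontractive measures, Talagrand's inequality, and influences. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2050, 169–189. Springer, 2012.

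[3] P. L. Davies. Data features. *Statistica Neerlandica*, 49:185–245, 1995.

[4] P. L. Davies and A. Kovac. Modality, runs, strings and wavelets. Preprint, 1999.

[5] P. L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution. *Annals of Statistics*, 29:1–65, 2001.

[6] P. L. Davies, A. Kovac and M. Meise. Nonparametric regression, confidence regions and regularization. *Annals of Statistics*, 37:2597–2625, 2009.

[7] L. Dümbgen. New goodness-of-fit tests and their application to nonparametric confidence sets. *Annals of Statistics*, 26:288–314, 1998.

[8] L. Dümbgen and R. B. Johns. Confidence bands for isotonic median curves using sign tests. *Journal of Computational and Graphical Statistics*, 13:519–533, 2004.

[9] D. Falik and A. Samorodnitsky. Edge-isoperimetric inequalities and influences. *Combinatorics, Probability and Computing*, 16:693–712, 2007.

[10] E. Friedgut and G. Kalai. Every monotone graph property has a sharp threshold. *Proceedings of the American Mathematical Society*, 124:2993–3002, 1996.

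[11] G. Grimmett. *Percolation.* Springer, 2nd edition, 1999.

[12] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[13] J. Kahn, G. Kalai and N. Linial. The influence of variables on Boolean functions. In *Proceedings of the 29th Symposium on Foundations of Computer Science*, 68–80, 1988.

[14] N. Keller, E. Mossel and A. Sen. Geometric influences. *Annals of Probability*, 40:1135–1166, 2012.

[15] E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 12:211–227, 1973.

[16] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[17] R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41:351–360, 1954.

[18] R. Rossignol. Threshold for monotone symmetric properties through a logarithmic Sobolev inequality. *Annals of Probability*, 34:1707–1725, 2006.

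[19] A. Samorodnitsky. An inequality for functions on the Hamming cube. arXiv:1207.1233, 2012.

[20] M. Talagrand. On Russo's approximate zero-one law. *Annals of Probability*, 22:1576–1587, 1994.
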